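# A Short Proof of Consistent Model Selection for the Marginal Generalized Additive Model Under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

Xue, Qu, and Zhou (2010) stated that the SCAD-penalized quadratic inference function for a marginal generalized additive model has a local minimizer that converges at the optimal rate and selects the correct model. We give a short proof of these conclusions that never differentiates the objective function. Two of the original hypotheses must be corrected. For components with $r$ continuous derivatives, we require error moments of order $2+1/r$ rather than of an unspecified order above 2. We also require the covariance matrix of the nonredundant estimating equations to be uniformly nonsingular. A counterexample shows that the theorems are false as printed, that the exponent $2+1/r$ cannot be lowered, and that the covariance condition cannot be omitted even for bounded errors.

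KEY WORDS: Clustered data; Moment condition; Oracle property; Polynomial spline; Quadratic inference function; SCAD.

## 1. INTRODUCTION

Correlated discrete responses seldom come with a usable likelihood. The quadratic inference function (QIF) of Qu, Lindsay, and Li (2000) replaces the likelihood by $Q_n=nG_n^TC_n^{-1}G_n$, where $G_n$ is a vector of estimating equations and $C_n$ is their sample second-moment matrix. Xue, Qu, and Zhou (2010), hereafter XQZ, combined the QIF with polynomial splines and the SCAD penalty of Fan and Li (2001). Their Theorems 1–3 assert the optimal rate of convergence and consistent variable selection in the generalized additive model.

The proof in XQZ uses a second-order expansion of $Q_n$ and a supplement whose lemmas are numbered at least to A.11. The expansion is laborious because $C_n$ depends on the parameter and grows in dimension. The closest subsequent work, by Wang, Xue, Qu, and Liang (2014), allows a diverging number of covariates and also analyzes the first two derivatives of $Q_n$. Quadratic approximation likewise underlies the fixed-dimensional theory of Pilla and Loader (2005).

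We show that no expansion is needed. Near the truth, $Q_n$ is within constant factors of $n|G_n|^2$, and the working-independence block of $G_n$ alone controls the estimation error. Hence any nearby point that does as well as the spline approximation of the truth has the optimal rate. A Lipschitz bound then gives sparsity. The argument has two lemmas, and its external tools are the spline approximation theorem and the symmetrization and contraction inequalities.

The statement printed in XQZ cannot be proved, because it is false (Section 4). We obtain all of its conclusions, for the same estimator, every $r\ge2$, and the same tuning parameters, after two changes to the hypotheses. The errors must have $2+1/r$ moments, which is the smallest exponent possible. In addition, the estimating equations must have a uniformly nonsingular covariance matrix, a property that the conditions of XQZ were intended to ensure but do not.

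Several ingredients come from earlier work. Deriving a rate by comparing norms of sample moments follows Pakes and Pollard (1989). Controlling growing second-moment matrices in the Frobenius norm follows Newey (1997) and Donald, Imbens, and Newey (2003). Belloni et al. (2018) applied contraction to moment equations with an index structure, and Chang, Chen, and Chen (2015) used a similar eigenvalue condition for penalized generalized empirical likelihood. The sparsity step is the idea of Fan and Li (2001) that the slope of the penalty at 0 exceeds the slope of the loss.

Section 2 fixes the model and Section 3 states the theorems. Section 4 presents the counterexample, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. THE MARGINAL GENERALIZED ADDITIVE MODEL

We observe iid clusters $(Y_i,X_i)$, $i=1,\ldots,n$. Here $Y_i=(Y_{i1},\ldots,Y_{im})^T$, and $X_i$ consists of the covariate vectors $X_{i1},\ldots,X_{im}\in[0,1]^d$. Both $m$ and $d$ are fixed. With $\mu$ the inverse link and $V$ the variance function, the model is

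$$
E(Y_{ij}\mid X_i)=\mu^0_{ij}=\mu\{\eta_0(X_{ij})\},\qquad \operatorname{Var}(Y_{ij}\mid X_i)=\phi V(\mu^0_{ij}),\qquad \eta_0(x)=\alpha_0+\sum_{l=1}^d\alpha_l(x^{(l)}), \tag{1}
$$

where $\int_0^1\alpha_l=0$. The functions $\alpha_1,\ldots,\alpha_s$ are nonzero, and $\alpha_{s+1},\ldots,\alpha_d$ vanish. The error vector $e_i$ has entries $e_{ij}=Y_{ij}-\mu^0_{ij}$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

## 3. METHODOLOGY AND THEORY

### 3.1 The Unpenalized Estimator

Each $\alpha_l$ is approximated by a spline of degree $p$ with $N=N_n$ interior knots and integral 0. Let $b_l$ be a vector of basis functions for these splines, and set

$$
B(x)=\{1,b_1(x^{(1)})^T,\ldots,b_d(x^{(d)})^T\}^T,\qquad \beta=(\beta_0,\beta_1^T,\ldots,\beta_d^T)^T .
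$$

The fitted functions do not depend on the choice of basis, so we take each $b_l$ orthonormal in $L_2[0,1]$. The entries of $B$ are then orthonormal in $L_2[0,1]^d$.

Let $B_i$ be the matrix with rows $B(X_{ij})^T$, and let $M_0=I,M_1,\ldots,M_K$ be fixed symmetric $m\times m$ matrices. For $\eta\in\mathbb R^m$, put $\Delta(\eta)=\operatorname{diag}\{\dot\mu(\eta_j)\}$ and $A(\eta)=\operatorname{diag}[V\{\mu(\eta_j)\}]$. The extended score $g_i[\eta]$ stacks the blocks

$$
B_i^T\Delta(\eta)A(\eta)^{-1/2}M_kA(\eta)^{-1/2}\{Y_i-\mu(\eta)\},\qquad k=0,\ldots,K.
$$

Write $g_i(\beta)=g_i[B_i\beta]$, and let $g_i^0$ be the score at the true predictor $\eta_i^0=\{\eta_0(X_{ij})\}_{j=1}^m$. The QIF is

$$
Q_n(\beta)=nG_n(\beta)^TC_n(\beta)^{-1}G_n(\beta),\qquad G_n=\frac1n\sum_ig_i,\qquad C_n=\frac1n\sum_ig_ig_i^T. \tag{2}
$$

Some equations may be redundant for every $\beta$. For example, with the identity link, constant variance, and exchangeable working correlation, the two intercept equations are proportional. Let $\mathcal T$ be the smallest linear space that contains $g_i(\beta)$ almost surely for every $\beta$. The inverse in (2) is taken on $\mathcal T$, which amounts to deleting the redundant equations. If there are none, $\mathcal T$ is the whole space.

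We adopt two conventions that are implicit in XQZ. The spline order satisfies $p+1\ge r$, and the link is differentiable, so that $\dot\mu$ has no zero. The conditions are as follows.

(H1) Each $X_{ij}$ has a density on $[0,1]^d$ that lies between two positive constants.

(H2) Each $\alpha_l$ belongs to $C^r[0,1]$, where $r\ge2$.

(H3) The ratio of the longest to the shortest knot interval is bounded, and $N\asymp n^{1/(2r+1)}$.

(H4) The values $V(\mu_{ij}^0)$ lie between two positive constants, and the second derivatives of $V$ and $\mu$ are bounded.

(H5) $E|e_i|^{2+1/r}<\infty$.

(H6) The matrix $\Omega_n=E(g_i^0g_i^{0T})$ satisfies $t^T\Omega_nt\ge c|t|^2$ for all $t\in\mathcal T$.

Conditions (H1)–(H4) are taken from (C1), (C2), (C4), and (C6) of XQZ. Condition (H5) specifies $\delta=1/r$ in their assumption (C3) of $2+\delta$ moments. Condition (H6) replaces their nonsingularity assumptions in (C3), (C5), and (C7), which we do not use.

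Let $\rho=n^{-r/(2r+1)}$. We say that $\widehat\beta$ *has the optimal rate* if $\widehat\alpha_0=\widehat\beta_0$ and $\widehat\alpha_l=b_l^T\widehat\beta_l$ satisfy

$$
|\widehat\alpha_0-\alpha_0|=O_p(\rho),\qquad \max_{1\le l\le d}\frac1n\sum_{i,j}\{\widehat\alpha_l(X_{ij}^{(l)})-\alpha_l(X_{ij}^{(l)})\}^2=O_p(\rho^2). \tag{3}
$$

As usual, the existence of a local minimizer is asserted with probability tending to 1.

**Theorem 1.** Under (H1)–(H6), $Q_n$ has a local minimizer with the optimal rate.

### 3.2 The Penalized Estimator

The penalized criterion is

$$
L_n(\beta)=Q_n(\beta)+n\sum_{l=1}^dp_{\lambda_n}(\|\beta_l\|_n),\qquad \|\beta_l\|_n^2=\frac1{nm}\sum_{i,j}\{b_l(X_{ij}^{(l)})^T\beta_l\}^2. \tag{4}
$$

The SCAD penalty $p_\lambda(\theta)$ is nonnegative and $\lambda$-Lipschitz. It equals $\lambda\theta$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, where $a>2$ is fixed.

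**Theorem 2.** Under (H1)–(H6), if $\lambda_n\to0$, then $L_n$ has a local minimizer with the optimal rate.

**Theorem 3.** Assume (H1)–(H6), $\lambda_n\to0$, and $\lambda_n/\rho\to\infty$. Then every sequence of local minimizers of $L_n$ with the optimal rate satisfies

$$
P(\widehat\alpha_l\not\equiv0\text{ for }1\le l\le s,\ \ \widehat\alpha_l\equiv0\text{ for }l>s)\to1.
$$

### 3.3 Verifying the Eigenvalue Condition

Condition (H6) concerns only the population and can be checked directly in common designs. Let $w=\dot\mu/(V\circ\mu)^{1/2}$.

**Proposition 1.** Assume (H1)–(H4). Suppose that $X_i$ has a joint density bounded away from 0, that $\operatorname{Cov}(e_i\mid X_i)\ge cI$, and that $M_0,\ldots,M_K$ are linearly independent. Then (H6) holds in each of the following cases:

(i) the vectors $M_k\mathbf 1$ are linearly independent;

(ii) the function $1/w\{\eta_0(x)\}$ is not additive in $x$;

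(iii) $w$ is constant.

Case (i) includes working independence. Case (ii) includes logistic models with at least two relevant covariates, and case (iii) includes the identity link with constant variance.

## 4. A COUNTEREXAMPLE UNDER THE ORIGINAL CONDITIONS

Fix integers $r\ge2$ and $p\ge r-1$, and use $N=\lfloor n^{1/(2r+1)}\rfloor$ equally spaced knots. Take $d=1$, $m=2$, the identity link, $V\equiv1$, $\eta_0\equiv0$, $K=1$, and $M_1=\operatorname{diag}(1,-1)$. Let $X_{i1}=X_{i2}$ be uniform on $[0,1]$.

**Proposition 2.** In this setting, model (1) and conditions (C1)–(C7) of XQZ are satisfied by error distributions of each of the following kinds:

(a) $\Omega_n=4I$ and $E|e_i|^{2+\delta}<\infty$, for any prescribed $\delta\in(0,1/r)$;

(b) the errors are bounded.

These distributions can be chosen so that the following holds whenever $0\le\lambda_n=o(1/N)$. Along a subsequence of sample sizes, with probability tending to 1, $C_n(\beta)$ is invertible throughout the ball $|\beta|\le N^{-7/4}$, and $L_n$ has no local minimizer in that ball.

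In this model (3) implies $|\widehat\beta|=O_p(N^{-2})$. The choice $\lambda_n=0$ therefore contradicts Theorem 1 of XQZ. The choice $\lambda_n=N^{-3/2}$ meets the requirements of their Theorems 2 and 3, yet the estimator described by those theorems does not exist. Of our conditions, only (H5) fails in case (a) and only (H6) fails in case (b).

The example contains an estimating equation that has mean zero only because of an event too rare to be observed. The QIF gives this equation a large weight, and the fit is pulled away from the truth.

## 5. DISCUSSION

Under (H1)–(H6), the rate and the selection property follow from bounds that hold only up to constant factors. This is why neither the Hessian of $Q_n$ nor a preliminary oracle estimator enters the proof.

Like the theorems of XQZ, ours concern local minimizers, a fixed number of covariates, and a common cluster size. Proposition 2 shows that the general statements fail if the exponent in (H5) is lowered or if (H6) is omitted. It does not show that these conditions are necessary in every individual model.

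## APPENDIX: PROOFS OF THEOREMS

We use two published results.

*Spline approximation* (de Boor 2001, chap. XII). If $\alpha\in C^r[0,1]$ and $p+1\ge r$, then on any partition of mesh $h$ some spline of degree $p$ is uniformly within $Ch^r$ of $\alpha$.

*Contraction.* Let $\varepsilon_i$ be independent centered random variables, let $x_i$ be fixed vectors, and let $f_i$ be $\Lambda$-Lipschitz functions with $f_i(0)=0$. Then

$$
E\sup_{|u|\le R}\Big|\sum_i\varepsilon_if_i(x_i^Tu)\Big|\le4\Lambda R\Big(\sum_i|x_i|^2E\varepsilon_i^2\Big)^{1/2}. \tag{A.1}
$$

This follows from symmetrization, the contraction principle for the maps $y\mapsto\varepsilon_if_i(y/\varepsilon_i)/\Lambda$, and the Cauchy–Schwarz inequality (Ledoux and Talagrand 1991, lemma 6.3 and theorem 4.12).

Note that $\rho\asymp N^{-r}\asymp(N/n)^{1/2}$, so $N^2\rho=O(1)$. Centering the approximating splines gives a vector $\beta^*$ with

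$$
\beta_0^*=\alpha_0,\qquad \|b_l^T\beta_l^*-\alpha_l\|_\infty\le C\rho,\qquad \beta_l^*=0\ \text{ for }l>s.
$$

On any interval, the maximum of a squared polynomial of degree $p$ is at most $C$ times its average. Thus $|B(x)|^2\le CN$. We work on the ball

$$
\mathcal B=\{\beta:|\beta-\beta^*|\le N^{1/2}\rho\},
$$

where $\|B^T\beta-\eta_0\|_\infty\le CN\rho\to0$. For large $n$, all predictors therefore lie in a fixed compact interval on which $|\dot\mu|$ and $V\circ\mu$ are Lipschitz and bounded away from 0. Put $\kappa_i=1+|e_i|$. By (1), $E(\kappa_i^2\mid X_i)\le C$.

**Lemma A.1.** Under (H1)–(H6), with probability tending to 1, for all $u$ and all $t\in\mathcal T$,

$$
c|u|^2\le\frac1n\sum_i|B_iu|^2\le\frac1n\sum_i\kappa_i^2|B_iu|^2\le C|u|^2,\qquad c|t|^2\le\frac1n\sum_i(t^Tg_i^0)^2\le C|t|^2. \tag{A.2}
$$

In particular, $c|\beta_l|\le\|\beta_l\|_n\le C|\beta_l|$.

*Proof.* The expectations of the three averages obey these bounds, by (H1), (H6), and $E(\kappa_i^2\mid X_i)\le C$. Each average is the quadratic form of a mean of iid matrices $Z_i$ with $\|Z_i\|_F\le CN\kappa_i^2$. It suffices to show that $n^{-1}\sum_i(Z_i-EZ_i)$ tends to 0 in probability in the Frobenius norm.

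Fix $\epsilon>0$. Split $Z_i$ according to whether $\kappa_i\le T=\epsilon N^r$, and center both parts. The average of the first parts has expected squared norm at most

$$
Cn^{-1}N^2T^{2-1/r}E\kappa_1^{2+1/r}\le C\epsilon^{2-1/r}.
$$

By (H5), the average of the second parts has expected norm at most

$$
CNT^{-1/r}E\{\kappa_1^{2+1/r}1(\kappa_1>T)\}=\epsilon^{-1/r}o(1).
$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

**Lemma A.2.** Under (H1)–(H6), on the event (A.2) and for large $n$, the following hold uniformly in $\beta,\beta'\in\mathcal B$.

(i) The eigenvalues of $C_n(\beta)$ on $\mathcal T$ lie in $[c,C]$, and $\|C_n(\beta)-C_n(\beta')\|\le CN^{1/2}|\beta-\beta'|$.

(ii) $|G_n(\beta)-G_n(\beta')|\le C|\beta-\beta'|$, and $|G_n(\beta^*)|=O_p(\rho)$.

(iii) $|\beta-\beta^*|\le C|G_n(\beta)|+O_p(\rho)$.

*Proof.* The functions $\mu$ and $\Delta A^{-1/2}M_kA^{-1/2}$ are bounded and Lipschitz on the range of predictors in use. So, for $t$ with blocks $t_0,\ldots,t_K$,

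$$
|t^T(g_i[\eta_i]-g_i[\eta_i'])|\le C|\eta_i-\eta_i'|\,\kappa_i\sum_k|B_it_k|. \tag{A.3}
$$

(i) Let $\Gamma(\beta)$ and $\Gamma^0$ have rows $n^{-1/2}g_i(\beta)^T$ and $n^{-1/2}g_i^{0T}$, so that $C_n=\Gamma^T\Gamma$. Square (A.3), average over $i$, and apply (A.2). This shows that changing the predictors changes $\Gamma$ by at most $C\max_i|\eta_i-\eta_i'|$ in operator norm. Hence

$$
\|\Gamma(\beta)-\Gamma^0\|\le CN\rho\to0,\qquad \|\Gamma(\beta)-\Gamma(\beta')\|\le CN^{1/2}|\beta-\beta'|.
$$

By (A.2), the singular values of $\Gamma^0$ on $\mathcal T$ lie in $[c,C]$, and both claims follow.

(ii) By (A.3), (A.2), and the Cauchy–Schwarz inequality, changing the predictors changes the mean score by at most $C(n^{-1}\sum_i|\eta_i-\eta_i'|^2)^{1/2}$. This gives the Lipschitz bound, and also $|G_n(\beta^*)-n^{-1}\sum_ig_i^0|\le C\rho$. The $g_i^0$ are independent and centered, so $E|n^{-1}\sum_ig_i^0|^2\le CN/n\le C\rho^2$.

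(iii) Put $u=\beta-\beta^*$, $z_{ij}=B(X_{ij})^Tu$, $\eta^*_{ij}=B(X_{ij})^T\beta^*$, and $\omega=\dot\mu/(V\circ\mu)$. Define $f_{ij}(z)=z\{\omega(\eta_{ij}^*+z)-\omega(\eta^*_{ij})\}$. Because $M_0=I$, the block $k=0$ of $G_n$ satisfies

$$
\begin{aligned}
u^T\{G_n^{(0)}(\beta^*)-G_n^{(0)}(\beta)\}
={}&\frac1n\sum_{i,j}z_{ij}\,\omega(\eta^*_{ij}+z_{ij})\{\mu(\eta^*_{ij}+z_{ij})-\mu(\eta^*_{ij})\}\\
&-\frac1n\sum_{i,j}f_{ij}(z_{ij})\{\mu_{ij}^0-\mu(\eta^*_{ij})\}-\frac1n\sum_{i,j}f_{ij}(z_{ij})e_{ij}.
\end{aligned}
$$

The functions $\omega$ and $\dot\mu$ have the same constant sign and are bounded away from 0. By (A.2), the first term is therefore at least $c|u|^2$. The second is at most $C\rho|u|^2$ in absolute value.

For the third term, $f_{ij}$ is $CN\rho$-Lipschitz on the relevant range $|z|\le CN\rho$, and we extend it by constants outside that range. Apply (A.1) for each $j$, conditionally on the covariates. The supremum of the absolute value of this term over $\mathcal B$ is

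$$
O_p\{N\rho\cdot N^{1/2}\rho\cdot(N/n)^{1/2}\}=O_p(N^{3/2}\rho^3)=o_p(\rho^2).
$$

Thus $c|u|^2\le|u|\{|G_n(\beta)|+|G_n(\beta^*)|\}+o_p(\rho^2)$, and (iii) follows from (ii). ∎

### Proof of Theorems 1 and 2

Theorem 1 is the case $\lambda_n=0$ of Theorem 2. On the event (A.2), $L_n$ is continuous on $\mathcal B$. Let $\widehat\beta$ minimize it there.

For $1\le l\le s$ we have $|\beta_l^*|\to\|\alpha_l\|_2>0$. So $\|\beta_l\|_n>a\lambda_n$ throughout $\mathcal B$ for large $n$, and these penalty terms are constant on $\mathcal B$. The other penalty terms are nonnegative and vanish at $\beta^*$. It follows that $Q_n(\widehat\beta)\le Q_n(\beta^*)$.

Parts (i) and (ii) of Lemma A.2 now give $|G_n(\widehat\beta)|\le C|G_n(\beta^*)|=O_p(\rho)$, and part (iii) gives

$$
|\widehat\beta-\beta^*|=O_p(\rho). \tag{A.4}
$$

The radius of $\mathcal B$ is $N^{1/2}\rho$. With probability tending to 1, $\widehat\beta$ is therefore an interior point and hence a local minimizer. By Lemma A.1 and the choice of $\beta^*$, (A.4) is equivalent to (3). ∎

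### Proof of Theorem 3

Let $\widehat\beta$ be a local minimizer satisfying (3), and hence (A.4). With probability tending to 1, it lies in $\mathcal B$, its blocks $1,\ldots,s$ are nonzero, and $\|\widehat\beta_l\|_n\le\lambda_n$ for all $l>s$.

Form $\bar\beta$ by multiplying the blocks $l>s$ of $\widehat\beta$ by $1-\tau$, where $\tau\in(0,1)$ is small enough that $L_n(\bar\beta)\ge L_n(\widehat\beta)$. Let $D=|\bar\beta-\widehat\beta|$. This move lowers the penalty by

$$
n\lambda_n\tau\sum_{l>s}\|\widehat\beta_l\|_n\ge cn\lambda_nD.
$$

Use hats and bars for the values of $G_n$ and $C_n$ at the two points. Since $|\bar\beta-\beta^*|\le|\widehat\beta-\beta^*|$, Lemma A.2 shows, uniformly in $\tau$, that $|\widehat G|+|\bar G|=O_p(\rho)$ and that

$$
\begin{aligned}
n^{-1}\{Q_n(\bar\beta)-Q_n(\widehat\beta)\}
&=(\bar G-\widehat G)^T\bar C^{-1}(\bar G+\widehat G)+\widehat G^T\bar C^{-1}(\widehat C-\bar C)\widehat C^{-1}\widehat G\\
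&\le D\,O_p(\rho+N^{1/2}\rho^2)=D\,O_p(\rho).
\end{aligned}
$$

Therefore $0\le D\{O_p(\rho)-c\lambda_n\}$. Because $\lambda_n/\rho\to\infty$, we have $D=0$ with probability tending to 1. This means that $\widehat\beta_l=0$ for all $l>s$. ∎

The theorems are now proved. The remaining two proofs concern only the conditions.

### Proof of Proposition 1

Given $t$, let $f_k=w(\eta_0)B^Tt_k$ and $\bar f_k=\int f_k$. Write $f=(f_0,\ldots,f_K)$ and $F_k=\{f_k(X_{ij})\}_{j=1}^m$. Then $t^Tg_i^0=(\sum_kM_kF_k)^TA(\eta_i^0)^{-1/2}e_i$, so $t^T\Omega_nt\ge cE|\sum_kM_kF_k|^2$.

Bound the joint density below by a constant, and split the resulting integral into a squared mean and a variance. This gives

$$
t^T\Omega_nt\ge c\Big|\sum_k\bar f_kM_k\mathbf 1\Big|^2+c\int\Big\|\sum_k(f_k-\bar f_k)M_k\Big\|_F^2\ge c\operatorname{dist}^2(f,\mathcal N).
$$

Here $\mathcal N$ is the space of constant vectors $(a_k)$ with $\sum_ka_kM_k\mathbf 1=0$, and the distance is in $L_2$.

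In case (i), $\mathcal N=\{0\}$. In case (ii), $f$ lies in the fixed closed space of vectors whose entries are $w(\eta_0)$ times additive functions. That space meets the finite-dimensional space $\mathcal N$ only at 0, so the angle between them is positive. In case (iii), each element of $\mathcal N$ gives a combination of intercept equations that vanishes for every $\beta$, so $t\in\mathcal T$ implies $f\perp\mathcal N$. In all three cases, $\operatorname{dist}(f,\mathcal N)\ge c\|f\|_2\ge c|t|$ for $t\in\mathcal T$. ∎

### Proof of Proposition 2

*Construction.* Write $X$ for the common covariate of a cluster. Fix $\gamma>2r$, with $\gamma\delta<2$ in case (a). For increasing integers $N_\nu$ to be chosen below, put

$$
n_\nu=N_\nu^{2r+1},\qquad h_\nu=1/(N_\nu+1),\qquad I_\nu=[h_\nu,(p+2)h_\nu].
$$

Let $S$ be a fair random sign independent of $X$. If $X\notin\bigcup_\nu I_\nu$, let $\zeta$ be another independent fair sign. Given $X\in I_\nu$, let

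$$
\zeta=\begin{cases}a_\nu h_\nu^{\gamma-1/2}&\text{with probability }h_\nu^{1/2},\\ -a_\nu&\text{with probability }h_\nu^{\gamma},\\ 0&\text{otherwise,}\end{cases}
$$

where the nonzero values occur only when $S=-1$. Then $E(\zeta\mid X)=E(S\zeta\mid X)=0$.

Let $v(X)=E(\zeta^2\mid X)$. In case (a), choose $a_\nu>0$ so that $v\equiv1$. In case (b), take $a_\nu=1$, so that $0<v\le1$. Define

$$
\xi=\{2-v(X)\}^{1/2}S,\qquad Y=e=(\xi+\zeta,\ \xi-\zeta)^T.
$$

Choose the $N_\nu$ recursively, so large that:

- the $I_\nu$ are disjoint subintervals of $[0,1]$, $h_\nu\le16^{-\nu}$, and $n_\nu h_{\nu+1}\to0$;
- on $I_1,\ldots,I_{\nu-1}$ we have $v\ge h_\nu^{1/2}$ and $|\zeta|\le h_\nu^{-1/4}$.

Model (1) holds with $\phi=2$, and (C1), (C2), (C4), and (C6) of XQZ are immediate. Their nonsingularity assumptions concern $\Sigma=Eee^T$, $M_1\Sigma M_1$, and $M_0^2+M_1^2=2I$. These hold because $\Sigma$ has the positive eigenvalues $2E\xi^2$ and $2E\zeta^2$. In case (b) the errors are bounded. In case (a), $\Omega_n=4I$ and $a_\nu\le h_\nu^{-\gamma/2}$, so

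$$
E|\zeta|^{2+\delta}\le1+C\sum_\nu h_\nu^{1-\gamma\delta/2}<\infty.
$$

Now take $n=n_\nu$, $h=h_\nu$, and $I=I_\nu$. All statements below hold with probability tending to 1, uniformly in $|\beta|\le N^{-7/4}$. No $X_i$ falls in a later interval, so we may compute as if $\zeta$ were an independent fair sign on those intervals.

Call cluster $i$ *marked* if $X_i\in I$ and $\zeta_i\ne0$. Because $nh^{1+\gamma}\to0$, the value $-a_\nu$ is not observed in $I$. All marked clusters thus share the same values $\xi_i\le-1$ and $\zeta_i>0$. The proof of Lemma A.1 with $\kappa_i=1$ shows that the empirical and $L_2$ norms of splines are equivalent.

Let $f=B^T\beta$ and $R_i=\xi_i-f(X_i)$, and note that $\|f\|_\infty\le Ch^{5/4}$. The blocks of $g_i(\beta)$ are $2B(X_i)R_i$ and $2B(X_i)\zeta_i$. Completing the square gives the known regression form of the criterion (Newey and Smith 2004; Boot and Ligtenberg 2023):

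$$
Q_n(\beta)=\max_{t_0,t_1}\sum_i(2q_i-q_i^2),\qquad q_i=t_0(X_i)R_i+t_1(X_i)\zeta_i, \tag{A.5}
$$

where $t_0$ and $t_1$ now range over spline functions.

*Step 1: $Q_n(\beta)=O_p(nh^{3/2})$.* There are $O_p(nh^{3/2})$ marked clusters, and each contributes at most 1 to (A.5). For the other clusters, $t_1$ matters only outside $I$. Let $\widetilde B$ be an orthonormal basis for the restrictions of the splines to $[0,1]\setminus I$, extended by zero. Let $U_i(\beta)$ stack $B(X_i)R_i$ and $\widetilde B(X_i)\zeta_i$ for unmarked clusters, and set it to 0 for marked ones.

At $\beta=0$, the construction gives

$$
\lambda_{\min}(EU_iU_i^T)\ge h^{1/2},\qquad |EU_i|\le Ch^{1/2}|I|^{1/2}\le Ch,\qquad |U_i|^2\le CN^{3/2}.
$$

Since $N^3/n=O(h^2)$, Chebyshev's inequality puts the sample mean and second-moment matrix of the $U_i(0)$ within $O_p(h)$ of their expectations. Passing from 0 to $\beta$ changes the sample mean by at most $C\|f\|_\infty$. The same bound holds in operator norm for the matrix with rows $n^{-1/2}U_i^T$.

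At $\beta$, the sample mean is therefore $O_p(h)$, and the sample second-moment matrix has smallest eigenvalue at least $h^{1/2}/2$. So the unmarked clusters contribute at most $O_p(nh^2/h^{1/2})$, as claimed.

If all $q_i$ vanish, this eigenvalue bound forces $t_0=0$ and $t_1=0$ outside $I$. Each knot interval in $I$ contains more than $p$ marked points, so $t_1=0$ on $I$ as well. Hence $C_n(\beta)$ is invertible.

*Step 2: the maximizer in (A.5) satisfies $\|t_0\|_2\ge ch$.* At the maximizer, put $\pi_i=1-q_i$. These are least squares residuals, so $\sum_iq_i^2=Q_n$, $\sum_i\pi_i^2\le n$, and

$$
\sum_i\pi_i\psi(X_i)R_i=\sum_i\pi_i\psi(X_i)\zeta_i=0\quad\text{for every spline }\psi.
$$

Take for $\psi$ the B-spline supported on $I$, which has $0\le\psi\le1$ and $\int\psi=h$. The second equation gives $\sum_{\rm marked}\pi_i\psi(X_i)=0$, and hence $\sum_{\rm marked}\pi_i\psi(X_i)\xi_i=0$. Unmarked clusters in $I$ have $\pi_i=1-t_0(X_i)R_i$. The first equation therefore becomes

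$$
\sum_{\rm unmarked}\psi(X_i)\xi_i=\sum_{\rm unmarked}t_0(X_i)R_i\psi(X_i)\xi_i+\sum_i\pi_i\psi(X_i)f(X_i).
$$

By the Cauchy–Schwarz inequality, the right side is at most $Cnh^{1/2}\|t_0\|_2+Cnh^{7/4}$. The sum of $\psi(X_i)\xi_i$ over all clusters is $O_p\{(nh)^{1/2}\}$. So the left side is at least

$$
\sum_{\rm marked}\psi(X_i)-O_p\{(nh)^{1/2}\}\ge cnh^{3/2}.
$$

It follows that $\|t_0\|_2\ge ch$.

*Step 3: there is no local minimizer.* Differentiate (A.5) with the maximizer held fixed. The derivative of $Q_n$ when $f$ moves in the direction $t_0$ is $-2\sum_i\pi_it_0(X_i)^2$. Step 1 gives $NQ_n/n=o_p(1)$, and so

$$
\sum_i\pi_it_0(X_i)^2\ge\sum_it_0(X_i)^2-Q_n^{1/2}\|t_0\|_\infty\Big\{\sum_it_0(X_i)^2\Big\}^{1/2}\ge cn\|t_0\|_2^2.
$$

By Step 2, $|\nabla Q_n(\beta)|\ge cn\|t_0\|_2\ge cnh$. The penalty in (4) is Lipschitz with constant $Cn\lambda_n=o(nh)$. Hence $L_n$ strictly decreases from $\beta$ in the direction $-\nabla Q_n(\beta)$. ∎
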